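# EXTRACTION OF INDEPENDENT OBSERVATIONS FROM WEAKLY DEPENDENT OBSERVATIONS AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

We determine how many independent observations can be extracted from $n$ observations of a stationary process whose distribution is unknown. Suppose that the process is geometrically absolutely regular with a nonatomic marginal law $\pi$. Suppose also that the conditional law of an observation, given those at least $\ell$ steps earlier, has a $\pi$-density with a finite moment of order greater than two. Let $\tau$ be the largest ratio of long-run variance to marginal variance among functions of one observation. We construct a rule, depending only on $\ell$ and on $\delta>0$, which asymptotically retains at least a fraction $(1-\delta)/\max(\ell,\tau)$ of the data. The retained values, put in random order, approach an i.i.d. sample from $\pi$ in total variation. The constant $1/\max(\ell,\tau)$ cannot be improved over this class, even by procedures that create new points. Without the moment condition the critical sample size drops to order $n/\log n$, already for uniformly ergodic Markov chains with transition densities.

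## 1. Introduction

Most statistical methods are designed for independent observations, and it is natural to ask when a time series can be treated as an i.i.d. sample. Neumann [16] showed that a weakly dependent sample with regular conditional densities can be paired with an i.i.d. sample so that, in a bounded region, the two sets differ in only $O(n^{1/2}\log n)$ points. This justifies i.i.d. reasoning for the maximal deviation of a kernel density estimator.

The pairing has two limitations. It is built from the conditional densities, so a statistician cannot carry it out. Moreover, as explained in Section 4.3 of [16], the unpaired points matter: they change the limit law of a sample mean.

In this paper we ask for a set of observations which can be *found from the data* and which is indistinguishable from an i.i.d. sample by *every* statistic. How large can it be?

The classical method keeps observations that are far apart in time. Under geometric absolute regularity it yields about $n/\log n$ of them; see [18]. For Markov chains whose transition density is Hölder continuous and uniformly close to the stationary one, it is shown in [6] that the unordered sample is close to an i.i.d. sample in total variation. Applied to every $k$th observation with $k\to\infty$, this gives samples of size $o(n)$, but not a fixed fraction of the data. Exact draws from an unknown chain are produced in [2] and [13], for finite state spaces. The thinning methods of [17] approximate a known target and do not aim at independence.

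Practitioners, on the other hand, say that the data are worth $n/\tau(g)$ independent observations, where $\tau(g)$ is the integrated autocorrelation time of a function $g$; see [8]. This is a statement about the variance of one average. We show that its worst case over $g$ can be taken literally. With $\tau=\sup_g\tau(g)$, and under Assumptions 1 and 2 below, one can select almost

$$\frac{n}{\max(\ell,\tau)}$$

observations that are asymptotically i.i.d. in total variation. Here $\ell$ is a known lag at which the conditional densities are slightly more than square integrable. No smoothness and no Markov or other structure is assumed.

Both terms in the maximum are necessary. Every Markov chain in our class lies in a one-parameter family on which no procedure beats the fraction $1/\tau$, except at a null set of parameters. No procedure beats $1/\ell$ on the whole class, even if $\tau$ is known to be close to one. If only geometric mixing and the existence of densities are assumed, the classical order $n/\log n$ cannot be improved.

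Several ingredients are borrowed. Noise is added to pass from one Gaussian experiment to another, as in [10]. Modifying a sufficient statistic and then drawing a sample given its value is used for i.i.d. data in [3]. Our comparison of point processes combines Lindeberg's replacement method with an orthogonal expansion of the kind used in [19]. Square integrability is known to decide whether dependence can be detected in unordered pairs; see [5] and [11]. The bound $1/\tau$ rests on the efficiency of empirical means for Markov chains [9] and on Bahadur's treatment of superefficiency [4].

## 2. The selection scheme

The rule first decides how many points to take from each cell of a fine partition, and then takes them at random within the cells. We show that the first step reproduces the multinomial distribution, and that asymptotically no dependence is left inside the cells.

### 2.1. *Setting and assumptions*

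Let $(X_i)_{i\in\mathbb Z}$ be a stationary process in $\mathbb R^d$ whose marginal law $\pi$ is nonatomic, and let $\mathscr F_i=\sigma(X_j:j\le i)$. We observe $X_1,\dots,X_n$. The letters $C,c$ denote positive constants that may change from line to line.

ASSUMPTION 1. The coefficients of absolute regularity satisfy
$$\beta(k)=E\sup_{F\in\sigma(X_j:j\ge k)}|P(F\mid\mathscr F_0)-P(F)|\le Ce^{-ck}.$$

ASSUMPTION 2. For a given integer $\ell\ge1$, the law of $X_i$ given $\mathscr F_{i-\ell}$ has a density $p_i$ with respect to $\pi$, and $E\int p_i^q\,d\pi<\infty$ for some $q>2$.

REMARK 1. Assumption 1 is also made in [16]. The bounded conditional Lebesgue densities required there imply Assumption 2 with $\ell=1$ if the stationary density is bounded away from zero on its support. Gaussian examples are given in Section 3.2.

Let $H$ be the space of centered functions in $L^2(\pi)$. Define operators $\Gamma_k$ on $H$ by $\langle g,\Gamma_kh\rangle=E\,g(X_0)h(X_k)$.

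LEMMA 2.1. *Under Assumptions 1 and 2, the pair $(X_0,X_k)$ has a density $f_k$ with respect to $\pi\otimes\pi$ for each $k\ge\ell$, with $\|f_k\|_q\le C$ and $\|f_k-1\|_2\le Ce^{-ck}$. The series*
$$\Sigma=\sum_{k\in\mathbb Z}\Gamma_k,\qquad \Sigma_\ell=\sum_{k\in\mathbb Z}\Gamma_{k\ell}$$
*converge absolutely in operator norm, and $\Sigma_\ell-I$ is compact.*

Hence the worst-case autocorrelation time
$$\tau=\|\Sigma\|=\sup_{g\in H\setminus\{0\}}\frac{\sum_k\operatorname{cov}(g(X_0),g(X_k))}{\operatorname{var}g(X_0)}$$
is finite.

DEFINITION 2.1. A *conversion of size* $m=m_n$ is a sequence of randomized maps $(X_1,\dots,X_n)\mapsto(Y_1^*,\dots,Y_m^*)$ that do not depend on the law of the process. Its error is
$$e_n=d_{\rm TV}\big(\mathscr L(Y_1^*,\dots,Y_m^*),\pi^{\otimes m}\big),$$
and it is *valid* for the process if $e_n\to0$. It is a *selection rule* if $Y_j^*=X_{i_j}$ for distinct random indices $i_1,\dots,i_m$, not necessarily increasing.

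### 2.2. *Construction of the subsample*

Let $\tau_0\ge1$, $t=\max(\ell,\tau_0)$, $0<\rho<1/t$ and $m=\lfloor\rho n\rfloor$. Choose an integer $s\ge2$ so large that $\theta=(1-1/s)^{1/2}$ satisfies
$$t_1:=t+\ell(1/\theta-1)<1/\rho. \tag{2.1}$$
In particular, $\rho<\theta/\ell$. Draw a threshold $v$ uniformly from $(t_1,1/\rho)$. Order $\mathbb R^d$ by means of a fixed Borel injection into $\mathbb R$. Finally, fix an enumeration of all finite probability vectors $w=(w_1,\dots,w_k)$ with rational entries.

(i) *Blocks and cells.* Put $a=\lceil\log^2n\rceil$, $b=\ell\lceil\log^3n\rceil$ and $K=\lfloor\log n\rfloor$. Divide the series into periods, each consisting of a *block* of length $b$, a gap of length $a$, one *isolated observation*, and another gap of length $a$. Use $N$ periods, where $N$ is the largest possible multiple of $s$. Then $Nb/n\to1$.

Let $W_1,\dots,W_K$ be the first $K$ isolated observations. The points $W_1,\dots,W_j$ cut $\mathbb R^d$ into $j+1$ order intervals, which form a partition $\mathscr P_j$.

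(ii) *Reference sample and pool.* For each period $u$ we form two finite sets of observations, regarded as counting measures. The set $\alpha_u$ contains each observation of block $u$ with probability $\theta$. The set $\gamma_u$ contains each observation at the positions $\ell,2\ell,\dots,b$ of the block with probability $\theta$. In addition, each of the two sets receives a Poisson$(1/4)$ number of isolated observations that have not been used before. All these choices are independent.

We call $\alpha=\sum_u\alpha_u$ the reference sample and $\gamma=\sum_u\gamma_u$ the pool. Their sizes are $|\alpha|,|\gamma|$, and their empirical distributions are $\hat\alpha,\hat\gamma$.

(iii) *Estimation of the cell probabilities.* Let $\hat\Pi_j$ be conditional expectation given $\mathscr P_j$ under $\hat\gamma$. For $w$ of length at most $K$, put $\hat B=\sum_jw_j\hat\Pi_j$. For $\mathscr P_K$-measurable $g$, write $\bar g=g-\hat\gamma(g)$ and define
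$$\tilde\pi_w(g)=\hat\alpha(\hat Bg),\qquad
\hat V_w(g)=n\sum_{u=1}^N\left[\frac{\alpha_u(\hat B\bar g)}{|\alpha|}+\frac{\gamma_u(\bar g-\hat B\bar g)}{|\gamma|}\right]^2 .$$
Thus $\tilde\pi_w$ is an average of poststratified versions of the pool, and $\hat V_w/n$ estimates its variance. Among the first $K$ vectors of the enumeration, take the first one of length at most $K$ such that $\hat V_w(g)\le v\,\hat\gamma(\bar g^2)$ for all $g$.

(iv) *Selection.* Generate a centered Gaussian signed measure $\zeta$ on $\mathscr P_K$ with
$$\operatorname{var}\zeta(g)=\hat\gamma(\bar g^2)/m-\hat V_w(g)/n .$$
For every cell $A\in\mathscr P_K$ but the last, let $M_A$ be the integer nearest to $m(\tilde\pi_w(A)+\zeta(A))$. Determine the last count by $\sum_AM_A=m$. From the pool points in each cell $A$, draw $M_A$ without replacement. Return these $m$ points in uniformly random order.

If some step cannot be carried out, return $X_1,\dots,X_m$.

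### 2.3. *Validity of the rule*

By Assumption 1 and [18], Corollary 2.7, the blocks and the isolated observations can be made independent at a cost of at most $2N\beta(a)\to0$ in total variation. The probability of running out of isolated observations in (ii) also tends to zero.

In the next two statements we therefore take the pairs $(\alpha_u,\gamma_u)$ to be i.i.d. We also take $W_1,\dots,W_K$ to be the beginning of an independent i.i.d. sequence $W$ with law $\pi$. Both statements hold conditionally on $(W,v)$, for almost all values of $(W,v)$.

LEMMA 2.2. *Let Assumptions 1 and 2 hold, with $\tau\le\tau_0$. There is a fixed $w$ which is chosen in (iii) with probability tending to one. At a cost $o(1)$ in total variation, $\zeta$ may be replaced by a Gaussian measure independent of the data. The law of $(M_A)$ is within $o(1)$, in total variation, of the multinomial law with parameters $m$ and $(\pi(A))_{A\in\mathscr P_K}$.*

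Let $\gamma^\sharp$ be obtained from $\gamma$ by replacing each point, independently, by a draw from $\pi(\cdot\mid A)$, where $A\in\mathscr P_K$ is its cell.

PROPOSITION 2.1. *Under Assumptions 1 and 2, for every fixed $k$,*
$$d_{\rm TV}\Big(\mathscr L\big(\gamma,(\alpha(A))_{A\in\mathscr P_k}\big),\ \mathscr L\big(\gamma^\sharp,(\alpha(A))_{A\in\mathscr P_k}\big)\Big)\to0 .$$

Together they give our main result.

THEOREM 2.1. *Let $\tau_0\ge1$ and $0<\rho<1/\max(\ell,\tau_0)$. The selection rule of Section 2.2 has size $\lfloor\rho n\rfloor$ and depends only on $\ell,\tau_0,\rho$. It is valid for every stationary process with nonatomic marginal law that satisfies Assumptions 1 and 2 and has $\tau\le\tau_0$.*

A bound for $\tau$ need not be known.

COROLLARY 2.1. *For each $\ell$ and $\delta\in(0,1)$ there is a selection rule of data-dependent size with the following property. For every process with nonatomic marginal law that satisfies Assumptions 1 and 2, its output is within $o(1)$ in total variation of $(Y_1,\dots,Y_{M_n})$. Here the $Y_i$ are i.i.d. with law $\pi$, the size $M_n$ is independent of them, and*
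$$M_n\ge\lfloor(1-\delta)n/\max(\ell,\tau)\rfloor .$$

### 2.4. *Optimality of the rate*

The following bounds apply to all conversions, not only to selection rules. The first obstruction is parametric.

THEOREM 2.2. *Let $X$ be a stationary Markov chain with kernel $Q$ and nonatomic marginal law, satisfying Assumptions 1 and 2. Let $\rho\tau>1$. There are a bounded function $\psi$ and $z_0>0$ such that the kernels*
$$Q_z(x,dy)=(1+z\psi(x,y))\,Q(x,dy),\qquad |z|<z_0,$$
*define stationary chains satisfying the same assumptions, and every conversion of size $\lfloor\rho n\rfloor$ is valid for at most a Lebesgue null set of $z$.*

The second obstruction is nonparametric. For $0<\kappa<1$, let $\mathscr D_\kappa$ be the class of stationary Markov chains on $[0,1]$ that have a bounded marginal Lebesgue density, have a transition density, and satisfy $Q(x,\cdot)\ge(1-\kappa)\pi$. These chains satisfy Assumption 1 and have $\tau\le(1+\kappa)/(1-\kappa)$.

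THEOREM 2.3. *Fix $\kappa\in(0,1)$.*

(i) *Let $\rho\ell>1$. For every conversion of size $\lfloor\rho n\rfloor$ there is a chain in $\mathscr D_\kappa$, with a bounded $\ell$-step density with respect to $\pi$, for which $\limsup e_n=1$. If $\ell=2$, its one-step density can be taken in $L^q(\pi\otimes\pi)$ for all $q<2$.*

(ii) *Let $m_n\log(n)/n\to\infty$. For every conversion of size $m_n$ there is a chain in $\mathscr D_\kappa$ for which $\limsup e_n=1$.*

By (i), Theorem 2.1 becomes false if Assumption 2 is imposed with an exponent $q<2$. Part (ii) is sharp in order. If $m_n=o(n/\log n)$, equally spaced observations give $e_n\le m_n\beta(\lfloor n/m_n\rfloor)\to0$ under Assumption 1 alone.

THEOREM 2.4. *Let $\ell\ge1$ and $\tau_0>1$. Consider the stationary processes with nonatomic marginal law that satisfy Assumptions 1 and 2 and have $\tau\le\tau_0$. The supremum of those $\rho$ for which one conversion of size $\lfloor\rho n\rfloor$ is valid for all of them equals $1/\max(\ell,\tau_0)$.*

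## 3. Application to confidence bands and tests

### 3.1. *Transfer of methods for independent data*

Total variation distance does not increase under randomized maps. Hence, under the conditions of Theorem 2.1, any procedure applied to $Y_1^*,\dots,Y_m^*$ has the same distribution as for i.i.d. data, up to the error $e_n$. This error is the same for all procedures.

For example, let $d=1$, and let $F_m^*$ be the empirical distribution function of the subsample. The inequality of [14] gives, for $0<\varepsilon<1$,
$$\liminf_{n\to\infty}P\left(\sup_x|F_m^*(x)-\pi((-\infty,x])|\le\sqrt{\frac{\log(2/\varepsilon)}{2m}}\right)\ge1-\varepsilon .$$
The Kolmogorov–Smirnov and Cramér–von Mises tests keep their usual critical values. The ordinary bootstrap is valid whenever it is valid for i.i.d. data from $\pi$, for means and for density bands alike. This remains true if bandwidths or models are chosen from the subsample.

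### 3.2. *Gaussian time series*

A nondegenerate stationary Gaussian ARMA process satisfies Assumption 1; see [15]. Let $r<1$ be the correlation between $X_1$ and its best predictor from the past. A Gaussian integration shows that $E\int p_1^q\,d\pi<\infty$ if $(q-1)r<1$, so Assumption 2 holds with $\ell=1$. The Hermite polynomials diagonalize $\Sigma$, which gives
$$\tau=\sup_{j\ge1}\sum_{k\in\mathbb Z}\operatorname{corr}(X_0,X_k)^j .$$
For an AR(1) process with coefficient $\phi\in[0,1)$ this equals $(1+\phi)/(1-\phi)$. The illustration in [16] uses $\phi=0.8$. From that series our rule extracts any fraction below $1/9$, without using the Gaussian or the autoregressive structure.

## 4. Discussion

### 4.1. *Relation to whitening by windowing*

For $\ell=1$ the operator $\Sigma-I$ has a square integrable kernel. The ratio of long-run to marginal variance therefore tends to one, uniformly over functions supported on sets of small measure. This explains why the local statistics of [16] lose nothing. The factor $\tau$ is the price for treating all statistics at once.

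### 4.2. *Must the selection look at the values?*

Take the Gaussian AR(1) process with $\phi>0$ and unit variance, and select $m=\lfloor\rho n\rfloor$ indices independently of the data. Asymptotically, at least half of the gaps between them are at most $2/\rho$. Given the indices, the normalized sum is thus Gaussian with variance at least $1+\phi^{2/\rho}+o(1)$. No such rule is valid, however small $\rho>0$ may be.

### 4.3. *Why is a reference sample used?*

One could keep every $\ell$th observation and apply the rule for $\ell=1$. This gives the fraction $1/(\ell\|\Sigma_\ell\|)$, which can be strictly smaller than $1/\max(\ell,\tau)$. The remaining observations are never selected, but they improve the estimates of the cell probabilities.

### 4.4. *Limitations*

Validity is proved for each fixed process, and we give no rate for $e_n$. The lag $\ell$ must be known. Metropolis chains, which may stay at one point for arbitrarily long, violate Assumption 2 and are not covered. Theorem 2.2 concerns Markov chains; for other processes, optimality is asserted only over the class in Theorem 2.4.

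## 5. Proofs

We write $L$ for a factor of the form $C(\log n)^C$. Constants may depend on the process and on $(W,v)$.

PROOF OF LEMMA 2.1. For $k\ge\ell$ we have $f_k(X_0,y)=E(p_k(y)\mid X_0)$, so $\|f_k\|_q\le C$ by Jensen's inequality. Moreover, $\|f_k-1\|_1\le2\beta(k)$. Interpolation between $L^1$ and $L^q$ gives the bound for $\|f_k-1\|_2$, which is the Hilbert–Schmidt norm of $\Gamma_{\pm k}$. Finally, $\Gamma_0=I$ and $\|\Gamma_k\|\le1$ for all $k$. □

Let $\Pi_j$ be conditional expectation given $\mathscr P_j$ under $\pi$. The cell probabilities of $\mathscr P_j$ are the spacings of $j$ independent uniform variables. The smallest is below $j^{-4}$ with probability at most $(j+1)j^{-3}$, and the largest tends to zero almost surely. Hence, for almost all $W$,
$$\Pi_j\to I\ \text{ strongly},\qquad \min_{A\in\mathscr P_j}\pi(A)\ge j^{-4}\ \text{ for large }j. \tag{5.1}$$

PROOF OF LEMMA 2.2. (i) *Linearization.* Fix $w$, and put $B=\sum_jw_j\Pi_j$ and $B'=I-B$. Let $g$ range over the unit sphere of the $K$-dimensional space $H_K=\Pi_KH$. By (5.1), $\|g\|_\infty\le K^2$. Define the i.i.d. centered variables
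$$y_u(g)=\frac{\alpha_u(Bg)}{E|\alpha|}+\frac{\gamma_u(B'g)}{E|\gamma|},\qquad V_{n,w}(g)=nN\,Ey_1(g)^2 .$$

There are at most $L$ cell counts $\alpha_u(A),\gamma_u(A)$ and products of two such counts, and each has variance at most $L$. By Chebyshev's inequality, all their averages over $u$ are within $O_P(Ln^{-1/2})$ of their means. The means of the counts are at least $1/L$. Since $\hat\gamma(\hat Bg)=\hat\gamma(g)$, we also have
$$\tilde\pi_w(g)=\hat\alpha(Bg)+\hat\gamma(B'g)+(\hat\alpha-\hat\gamma)(\hat Bg-Bg).$$
It follows that, uniformly in $g$,
$$\tilde\pi_w(g)=\sum_uy_u(g)+O_P(L/n), \tag{5.2}$$
$$|\hat V_w(g)-V_{n,w}(g)|+|\hat\gamma(\bar g^2)-1|=O_P(Ln^{-1/2}). \tag{5.3}$$

Because $\sum_k\|\Gamma_k\|<\infty$, the following limits are uniform for $h,h'$ in the unit ball of $H$:
$$\begin{aligned}
b^{-1}E\alpha_1(h)^2&\to\theta^2\langle h,\Sigma h\rangle+\theta(1-\theta)\|h\|^2,\\
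\ell b^{-1}E\gamma_1(h)^2&\to\theta^2\langle h,\Sigma_\ell h\rangle+\theta(1-\theta)\|h\|^2,\\
\ell b^{-1}E\alpha_1(h)\gamma_1(h')&\to\theta^2\langle h,\Sigma h'\rangle .
\end{aligned}$$
Also $E|\alpha|\sim\theta n$ and $E|\gamma|\sim\theta n/\ell$. Thus $V_{n,w}(g)-\langle g,V_wg\rangle\to0$ uniformly, where $V_w$ is the nonnegative operator
$$V_w=\Sigma+B'(\ell\Sigma_\ell-\Sigma)B'+(1/\theta-1)(B^2+\ell B'^2). \tag{5.4}$$

(ii) *Existence of good weights.* We claim that $\inf_w\|V_w\|\le t_1$. We use the convexity argument behind quasicentral approximate units; see [1].

Put $D=(tI-\Sigma)^{1/2}$. The finite rank operators $\Pi_jD-D\Pi_j$ are uniformly bounded and tend to zero strongly. They therefore tend to zero weakly in the Banach space of compact operators, whose dual is the trace class.

Given $\varepsilon>0$, compactness of $\Sigma_\ell-I$ provides $j_0$ with $\|(I-\Pi_j)(\Sigma_\ell-I)\|\le\varepsilon$ for $j\ge j_0$. By Mazur's theorem, some rational convex combination $B$ of the $\Pi_j$, $j\ge j_0$, satisfies $\|BD-DB\|\le\varepsilon$. Since $\ell\le t$ and $0\le B'\le I$, every unit vector $g$ satisfies
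$$\langle g,B'(\ell\Sigma_\ell-\Sigma)B'g\rangle\le\|DB'g\|^2+\ell\varepsilon\le(\|Dg\|+\varepsilon)^2+\ell\varepsilon .$$
Now $\langle g,\Sigma g\rangle+\|Dg\|^2=t$ and $B^2+\ell B'^2\le\ell I$. So (5.4) gives $\|V_w\|\le t_1+O(\varepsilon)$, as claimed.

By (5.1) and (5.3), $\max_g\hat V_w(g)/\hat\gamma(\bar g^2)\to\|V_w\|$ in probability for each fixed $w$. Almost surely, $v$ differs from all the numbers $\|V_w\|$. Hence, with probability tending to one, the rule chooses the first $w$ with $\|V_w\|<v$. We fix this $w$.

(iii) *The law of the counts.* Use orthonormal coordinates in $H_K$. Let $\zeta^\circ$ be centered Gaussian and independent of the data, such that $\sqrt n\zeta^\circ$ has covariance matrix $(n/m)I-V_{n,w}$. For large $n$ this matrix is at least $(1/\rho-v)I$. By (5.3), the conditional law of $\zeta$ given the data is within $O_P(Ln^{-1/2})$ of the law of $\zeta^\circ$ in total variation. So we may replace $\zeta$ by $\zeta^\circ$.

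For any Borel set $F$, the function $x\mapsto P(x+\sqrt n\zeta^\circ\in F)$ has directional derivatives up to order three that are bounded independently of $F$ and $K$. The bound on first derivatives allows us to drop the remainder in (5.2). Next replace the vectors $\sqrt ny_u$, one at a time, by Gaussian vectors with the same covariance. By Taylor's formula the total error is at most $CN\,E\|\sqrt ny_1\|^3\le Ln^{-1/2}$. Thus $\sqrt n(\tilde\pi_w-\pi+\zeta^\circ)$ is within $o(1)$ of $N(0,(n/m)I)$ in total variation.

Consequently $(M_A)$ is within $o(1)$ of a rounded Gaussian vector with the multinomial mean and covariance. Consider integer vectors with sum $m$ and $\max_A|M_A-m\pi(A)|\le m^{3/5}$. By (5.1) and Stirling's formula, the multinomial probability of such a vector equals the Gaussian probability of the corresponding unit cube times $1+O(Lm^{-1/5})$; compare [7]. These vectors carry multinomial mass $1-o(1)$, which completes the proof. □

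For a finite point process $\xi$ on a probability space $(S,\mu)$, let $r_j$ denote the density of its $j$th factorial moment measure with respect to $\mu^{\otimes j}$. Put $r_0=1$. Below, $d_{\rm TV}$ of two random elements refers to their laws.

LEMMA 5.1. *Let $Z$ be a Poisson process with intensity $M\mu$, independent of $\xi$ and $\xi'$. Suppose that $\sum_j\|r_j\|_2^2/(j!M^j)<\infty$, and likewise for the densities $r_j'$ of $\xi'$. Then*
$$d_{\rm TV}(Z+\xi,Z+\xi')^2\le\sum_{j\ge1}\frac{\|r_j-r_j'\|_2^2}{j!\,M^j}.$$

PROOF. Let $I_j$ be the multiple Wiener–Itô integrals of $Z$. We use the following facts from [12], Chapters 12 and 18. Integrals of different orders are orthogonal, and $EI_j(f)^2=j!M^j\|f\|_2^2$ for symmetric $f$. For $-1\le h\le0$, the functional $F(Z)=\prod_{x\in Z}(1+h(x))$ has the expansion $e^{M\mu(h)}\sum_jI_j(h^{\otimes j})/j!$.

The series $\Lambda=\sum_jI_j(r_j)/(j!M^j)$ converges in $L^2$, and
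$$E[F(Z)\Lambda]=e^{M\mu(h)}\sum_j\frac1{j!}\int h^{\otimes j}r_j\,d\mu^{\otimes j}=EF(Z+\xi).$$
The middle series converges absolutely by the Cauchy–Schwarz inequality. Generating functionals determine finite signed measures, so $\Lambda$ is the density of $Z+\xi$ with respect to $Z$. The right-hand side of the assertion equals $E(\Lambda-\Lambda')^2$. □

PROOF OF PROPOSITION 2.1. Call the cell of $\mathscr P_k$ containing an observation its *label*. Let $S$ be the disjoint union of $\mathbb R^d$ and the finite set of labels. Let $\mu$ equal $\pi/2$ on $\mathbb R^d$ and give mass $\pi(A)/2$ to the label $A$.

The pool and the labels of the reference sample form a point process $\Xi$ on $S$. Let $\mathscr R$ resample the points in $\mathbb R^d$ within the cells of $\mathscr P_K$ and leave labels unchanged. We must show that $d_{\rm TV}(\Xi,\mathscr R\Xi)\to0$.

Let $\omega$ consist of the points $X_\ell,X_{2\ell},\dots,X_b$ and the labels of $X_1,\dots,X_b$. Then $\Xi$ is the sum of a Poisson process with intensity $(N/2)\mu$ and of $N$ independent copies of $\omega$, each thinned with retention probability $\theta$.

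(i) *Truncation.* Put $\eta=1-2/q$ and $T=n^{1-\eta}$. Let $\omega^\circ=\omega$ if $p_i(X_i)\le T$ for $i=\ell,2\ell,\dots,b$, and let $\omega^\circ$ be empty otherwise. Assumption 2 gives
$$P(\omega^\circ\ne\omega)\le CbT^{1-q}=Cbn^{-1-\eta}.$$
So all $N$ copies of $\omega$ may be replaced by copies of $\omega^\circ$.

Let $r_j$ and $r_j^\circ\le r_j$ be the factorial densities of $\omega$ and $\omega^\circ$. The function $r_1$ equals $2b/\ell$ on $\mathbb R^d$ and $2b$ on the labels. By Lemma 2.1, $\|r_2\|_q\le L$. Since $\|r_j-r_j^\circ\|_1\le Ln^{-1-\eta}$ for $j=1,2$, interpolation yields
$$\|r_1-r_1^\circ\|_2\le Ln^{-(1+\eta)/2},\qquad\|r_2-r_2^\circ\|_2\to0. \tag{5.5}$$

We also have, with $L$ independent of $j$,
$$\|r_j^\circ\|_2^2\le L^jT^{(j-2)_+},\qquad j\ge1. \tag{5.6}$$
To see this, take multiples $i_1<\dots<i_h$ of $\ell$ with $h\ge2$. Let $f$ be the subprobability density of $(X_{i_1},\dots,X_{i_h})$, with respect to $\pi^{\otimes h}$, on the event $\{\omega^\circ=\omega\}$. Conditioning successively on $\mathscr F_{i_h-\ell},\dots,\mathscr F_{i_3-\ell}$ gives
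$$f(x_1,\dots,x_h)\le T^{h-2}f_{i_2-i_1}(x_1,x_2).$$
The integral of $f$ over $x_3,\dots,x_h$ is at most $f_{i_2-i_1}$. Hence $\|f\|_2^2\le T^{h-2}\|f_{i_2-i_1}\|_2^2\le CT^{h-2}$. For $h\le1$ the density is at most one. Adjoining labels and passing from $\pi$ to $\mu$ multiplies a density by at most a constant per coordinate. As $r_j^\circ$ is a sum of at most $(2b)^j$ such densities, (5.6) follows.

A bound of the form (5.6) is preserved under thinning, under $\mathscr R$, and under superposition of a bounded number of independent processes. It also holds for Poisson processes with intensity at most $L\mu$. Let $\xi,\xi'$ satisfy such a bound, let $\Delta_j$ be the difference of their $j$th densities, and let $M\ge N/2$. The terms with $j\ge3$ in Lemma 5.1 sum to at most $LT/n^3$. Therefore
$$d_{\rm TV}(Z+\xi,Z+\xi')\le\frac{\|\Delta_1\|_2}{\sqrt M}+\frac{\|\Delta_2\|_2}{M}+Ln^{-1-\eta/2}. \tag{5.7}$$
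Adding the same independent process to both sides does not increase this distance.

(ii) *Creating a large Poisson component.* The intensity $N/2$ is too small for the final comparison, and we use the thinning to increase it.

Let $\xi$ be the sum of $s$ independent thinned copies of $\omega^\circ$. Let $\xi'$ be the sum of $s-1=s\theta^2$ independent unthinned copies and an independent Poisson process with intensity $s\theta(1-\theta)r_1^\circ\mu$. Both have first density $s\theta r_1^\circ$.

The second factorial cumulant density $r_2-r_1\otimes r_1$ is additive over independent processes. It is multiplied by $\theta^2$ under thinning, and it vanishes for a Poisson process. Hence $\Delta_1=\Delta_2=0$.

Replace the $N/s$ copies of $\xi$ in $\Xi$ by copies of $\xi'$, one at a time. By (5.7) with $M=N/2$, the total cost is at most $Ln^{-\eta/2}$. Then replace $r_1^\circ$ by $r_1$ in the Poisson intensity, at a cost of at most $N\|r_1-r_1^\circ\|_1\to0$.

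We obtain a process $\Xi'$ with $d_{\rm TV}(\Xi,\Xi')\to0$. It consists of $N\theta^2$ independent copies of $\omega^\circ$ and an independent Poisson process with intensity $N(1/2+\theta(1-\theta)r_1)\mu$. The law of this Poisson process is invariant under $\mathscr R$, and its intensity is at least $cn\mu$.

(iii) *Resampling.* Let $\Pi$ act on $L^2(\mu)$ as $\Pi_K$ on $\mathbb R^d$ and as the identity on labels. The densities of $\mathscr R\omega^\circ$ are $\Pi^{\otimes j}r_j^\circ$, and $\Pi r_1=r_1$. Replace the copies of $\omega^\circ$ in $\Xi'$ by copies of $\mathscr R\omega^\circ$, one at a time. By (5.5) and (5.7) with $M=cn$,
$$d_{\rm TV}(\Xi',\mathscr R\Xi')\le Cb^{-1}\|r_2-\Pi^{\otimes2}r_2\|_2+o(1).$$

Now $r_2$ is a sum of pair densities, with $O(b)$ pairs at each time lag. Densities of two labels are fixed by $\Pi^{\otimes2}$. Put $g_A=1_A-\pi(A)$. The density of $X_0$ and the label of $X_i$ at $(x,A)$ is a constant multiple of $1+\Gamma_ig_A(x)/\pi(A)$. Thus $b^{-1}\|r_2-\Pi^{\otimes2}r_2\|_2$ is at most
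$$C\sum_{i\ge\ell}\|(I-\Pi_K^{\otimes2})(f_i-1)\|_2+C\sum_{i\in\mathbb Z}\sum_{A\in\mathscr P_k}\|(I-\Pi_K)\Gamma_ig_A\|_2 .$$
This tends to zero by Lemma 2.1, (5.1) and dominated convergence. Since $d_{\rm TV}(\mathscr R\Xi',\mathscr R\Xi)\le d_{\rm TV}(\Xi',\Xi)$, the triangle inequality completes the proof. □

PROOF OF THEOREM 2.1. Condition on $(W,v)$. By Lemma 2.2 we may use a fixed $w$, of length $k$ say, and noise independent of the data. The counts $M_A$ are then functions of this noise, of $(\gamma(A))_{A\in\mathscr P_K}$ and of $(\alpha(A))_{A\in\mathscr P_k}$.

Uniformly in $A\in\mathscr P_K$,
$$M_A=\rho n\pi(A)(1+o_P(1)),\qquad\gamma(A)=(\theta/\ell)n\pi(A)(1+o_P(1)).$$
Since $\rho<\theta/\ell$, the selection is feasible with probability tending to one.

By Proposition 2.1 we may select from $\gamma^\sharp$ instead of $\gamma$. Given feasible counts, the output then consists of $M_A$ independent draws from $\pi(\cdot\mid A)$ for each $A$, in random order. For multinomial counts this description gives exactly $\pi^{\otimes m}$. Lemma 2.2 therefore shows that the conditional error tends to zero. Dominated convergence removes the conditioning. □

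PROOF OF COROLLARY 2.1. Consider $\mathscr P_K$-measurable functions $g$ with empirical mean zero and variance one on the blocks. Let $\hat\tau$ be the maximum, over these $g$, of
$$(Nb)^{-1}\sum_u\Big(\sum_{i\in\text{block }u}g(X_i)\Big)^2.$$
The argument in part (i) of the proof of Lemma 2.2 shows that $\hat\tau\to\tau$ in probability.

Put $\lambda=(1-\delta)^{-1/2}$, and let $U$ be uniform on $(0,1)$ and independent of the data. Let $\tau_0$ be the smallest number $\lambda^{j+U}$, $j\in\mathbb Z$, above $\max(1,\hat\tau)$. Apply the rule with $\rho=1/(\lambda\max(\ell,\tau_0))$. For almost every $U$, with probability tending to one, $\tau_0$ equals a fixed number between $\max(1,\tau)$ and $\lambda\max(1,\tau)$. Theorem 2.1 applies to this number, and we integrate over $U$. □

PROOF OF THEOREM 2.2. (i) *The family.* Write $Jf=\pi(f)$. By Lemma 2.1, $Q^k-J$ decays geometrically in operator norm on $L^2(\pi)$. By the Riesz–Thorin theorem, the same holds on every $L^r(\pi)$, $1<r<\infty$, and hence for the adjoints. Put $G=\sum_{k\ge0}(Q^k-J)$.

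Choose a bounded $g\in H$ with $\rho\langle g,\Sigma g\rangle>\|g\|^2$. The function $\psi_0(x,y)=Gg(y)-QGg(x)$ satisfies $E\psi_0^2=\langle g,\Sigma g\rangle$, where the argument is $(X_0,X_1)$. Take $\psi(x,y)=\varphi(y)-Q\varphi(x)$, with $\varphi$ bounded and so close to $Gg$ in $L^2$ that
$$\rho(E\psi\psi_0)^2>\|g\|^2E\psi^2. \tag{5.8}$$

Write $Q_z=Q+z\Psi$. The operator $\Psi$ is bounded on every $L^r$, and $\Psi1=0$. Fix a large $r$. For small $|z|$ the series
$$h_z=\sum_{j\ge0}(zG^*\Psi^*)^j1$$
converges in $L^r$ and satisfies $Q_z^*h_z=h_z$ and $\pi(h_z)=1$. A fixed power of $Q_z^*$ is a strict contraction on $H$ for $z=0$, and hence for small $|z|$. Thus $Q_z^{*k}f\to h_z$ geometrically in $L^2$ for every probability density $f\in L^2$. In particular, $\pi_z=h_z\pi$ is a stationary law of $Q_z$.

The $\ell$-step density of $Q_z$ with respect to $\pi$ is at most $Cf_\ell$. The mixing coefficients of the new chain are therefore bounded by $Ce^{-ck}\int h_z(x)\|f_\ell(x,\cdot)\|_2\,\pi(dx)$, which gives Assumption 1.

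Furthermore, $h_z\ge(1-|z|\|\psi\|_\infty)^kQ^{*k}h_z$, so Chebyshev's inequality yields
$$\pi\big(h_z<\tfrac12(1-|z|\|\psi\|_\infty)^k\big)\le Ce^{-ck},$$
with $c$ independent of $z$. Hence $1/h_z\in L^r$ for small $|z|$. Fix $q'\in(2,q)$. If $r$ was chosen large enough, Hölder's inequality gives
$$\iint f_\ell(x,y)^{q'}h_z(y)^{1-q'}h_z(x)\,\pi(dx)\pi(dy)<\infty .$$
This is Assumption 2 for $Q_z$.

(ii) *The information bound.* Put
$$\vartheta(z)=\pi_z(g),\qquad\sigma_z^2=\operatorname{var}_{\pi_z}g,\qquad \mathscr I_z=\iint\frac{\psi^2}{1+z\psi}\,Q(x,dy)\,\pi_z(dx).$$
We have $\vartheta'(0)=\pi(\Psi Gg)=E\psi\psi_0$. By (5.8) and continuity, we can choose $z_0$ such that
$$\rho\,\vartheta'(z)^2>\sigma_z^2\mathscr I_z\qquad\text{for }|z|<z_0. \tag{5.9}$$

Let $e_n(z)$ be the error of a given conversion under $Q_z$. It is continuous on $(-z_0,z_0)$, and we set it equal to one elsewhere. Suppose that $F=\{z:e_n(z)\to0\}$ has positive measure. Continuity of translation in $L^1$ gives $\int_Fe_n(z+n^{-1/2})\,dz\to0$. So there are $z\in F$ and a subsequence along which also $e_n(z_n)\to0$, where $z_n=z+n^{-1/2}$.

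Along this subsequence, $m^{-1/2}\sum_j(g(Y_j^*)-\vartheta(z))$ converges in law to $N(0,\sigma_z^2)$ under $z$, and to $N(\sqrt\rho\,\vartheta'(z),\sigma_z^2)$ under $z_n$.

The Kullback–Leibler divergence between the laws of $(X_1,\dots,X_n)$ under $z_n$ and $z$ tends to $\mathscr I_z/2$. Indeed, the initial laws contribute at most $\int(h_{z_n}-h_z)^2/h_z\,d\pi\to0$. Each transition contributes $(\mathscr I_z+o(1))/(2n)$, by Taylor's formula.

The divergence does not increase under randomized maps, and it is lower semicontinuous under weak convergence. Hence $\rho\,\vartheta'(z)^2/(2\sigma_z^2)\le\mathscr I_z/2$, which contradicts (5.9). □

PROOF OF THEOREM 2.3. We hide short deterministic paths in the digits of the observations. A test that knows the chain can see them, but a conversion cannot.

(i) *The chains.* In case (ii) of the theorem we may assume $m_n\le n$, by discarding outputs. Take a rapidly increasing sequence $n_k$. At level $k$, write $n=n_k$ and $m=m_n$, and put
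$$A=\lceil n^2\log n\rceil,\qquad\varepsilon=\kappa2^{-k},\qquad D=\lceil(1+2^{-k})A\lambda\rceil,$$
where $\lambda=\ell$ in case (i) and $\lambda=\lceil2n/m\rceil$ in case (ii). In case (i) with $\ell=2$, take instead $\varepsilon=\log(n)/n\le\kappa2^{-k}$.

In all cases $\lambda=o(\log n)$ and $\lambda m\ge(1+c)n$. If $n_k$ grows fast enough, then
$$m\varepsilon^{\lambda-1}/\lambda\to\infty,\qquad2^{-k}\sqrt n\to\infty\qquad(k\to\infty). \tag{5.10}$$

The hidden chain $\xi^k$ has states $(a,j)$, with *path* $a\in\{1,\dots,A\}$ and *position* $j\in\{1,\dots,\lambda\}$. With probability $1-\varepsilon$ it *refreshes*, that is, jumps to a uniform state. Otherwise it *advances*: it goes to $(a,j+1)$ if $j<\lambda$, and to position $1$ of a uniform path if $j=\lambda$. The uniform law is stationary, and the $\lambda$-step density with respect to it is at most $1+\lambda\varepsilon^\lambda$.

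Run these stationary chains independently for $k\ge1$. Let $\phi_k$ be an injection of the state space of $\xi^k$ into $\{0,\dots,D-1\}$. Let $X_i\in[0,1]$ have the mixed-radix digits $\phi_k(\xi_i^k)$, $k\ge1$. The digits are determined by $X_i$ outside a countable set, so $X$ is a Markov chain.

Its marginal density is at most $\prod_kD/(A\lambda)<\infty$. In one step, all digits refresh with probability at least $1-\kappa$, and almost surely all but finitely many do. Hence the chain belongs to $\mathscr D_\kappa$.

In case (i) its $\ell$-step density is at most $\prod_k(1+\ell\varepsilon^\ell)<\infty$. For $\ell=2$ and $1\le q<2$, its one-step density has $L^q$ norm at most $\prod_k(1+\varepsilon(2A)^{1-1/q})<\infty$.

(ii) *The test.* Fix $k$. Let $F$ be the event that the $k$th digits of $m$ points all lie in the range of $\phi_k$ and belong to distinct paths. Then $\pi^{\otimes m}(F)\ge1-m^2/A\to1$.

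Now choose all the injections independently and uniformly at random. We show that the output of the conversion lies in $F$ with probability tending to zero.

Let $\Omega_k$ be the event that $\xi_1^k,\dots,\xi_n^k$ are distinct. A state can recur only after a new path has been drawn, so $P(\Omega_k^c)\le n^2/A\to0$. Given any evolution of $\xi^k$ in $\Omega_k$, the observed $k$th digits are a uniform sample without replacement. Hence, conditionally on $\Omega_k$, the data and the output are independent of that evolution. Given all of these, the complement of the range of $\phi_k$ is a uniform subset of the unobserved digits, of size $D-A\lambda$.

On $F$, the $m$ output digits are distinct. If at least $\sqrt n$ of them are unobserved, they all lie in the range of $\phi_k$ with conditional probability at most $(1-2^{-k-1})^{\sqrt n}$. This tends to zero by (5.10).

Otherwise the observed ones correspond to a set $\mathcal T\subset\{1,\dots,n\}$ of at least $m-\sqrt n$ times. For $\lambda=1$ this is impossible when $k$ is large, so let $\lambda\ge2$. At most $n/\lambda\le m/(1+c)$ gaps of $\mathcal T$ have length $\lambda$ or more. Thus $\mathcal T$ contains at least $cm$ pairs $i<i'<i+\lambda$ for which the intervals $[i,i']$ are disjoint.

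The two times of such a pair lie on one path if the chain refreshes to position $1$ at time $i$ and then advances until time $i'$. For a fixed $\mathcal T$ these events are independent, and each has probability at least $(1-\varepsilon)\varepsilon^{\lambda-1}/\lambda$. Since $\mathcal T$ is independent of the evolution given $\Omega_k$, this case contributes at most $\exp(-cm\varepsilon^{\lambda-1}/\lambda)$ to $P(F\cap\Omega_k)$. This also tends to zero by (5.10).

The expectation of $e_{n_k}$ over the injections therefore tends to one. By Fatou's lemma, $\limsup e_n=1$ for almost every choice of them. □

PROOF OF THEOREM 2.4. Theorem 2.1 shows that every $\rho<1/\max(\ell,\tau_0)$ is attained. For the converse, embed $[0,1]$ in $\mathbb R^d$. If $\rho\ell>1$, apply Theorem 2.3(i) with $(1+\kappa)/(1-\kappa)\le\tau_0$.

If $\rho\tau_0>1$, choose $\lambda\in(0,1)$ with
$$1/\rho<(1+\lambda)/(1-\lambda)<\tau_0 .$$
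Let $\chi(x)=\operatorname{sign}(x-1/2)$. The chain on $[0,1]$ with transition density $1+\lambda\chi(x)\chi(y)$ satisfies Assumptions 1 and 2 and has $\tau=(1+\lambda)/(1-\lambda)$. Apply Theorem 2.2 to it.

As $z\to0$, the density of $Q_z$ converges uniformly to that of $Q$, and $h_z=Q_z^*h_z$ converges uniformly to one. The Hilbert–Schmidt norm $\lambda_z$ of $Q_z$ on the centered functions in $L^2(\pi_z)$ therefore tends to $\lambda$. So the perturbed chains have $\tau\le(1+\lambda_z)/(1-\lambda_z)\le\tau_0$ for small $|z|$, and no conversion of size $\lfloor\rho n\rfloor$ is valid for all of them. □

## REFERENCES

[1] ARVESON, W. (1977). Notes on extensions of $C^*$-algebras. *Duke Math. J.* **44** 329–355.

[2] ASMUSSEN, S., GLYNN, P. W. and THORISSON, H. (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* **2** 130–157.

[3] AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* **52** 2767–2790.

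[4] BAHADUR, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

[5] BAI, Z. and HSING, T. (2005). The broken sample problem. *Probab. Theory Related Fields* **131** 528–552.

[6] DE BERNARDINI, D. F., GALLESCO, C. and POPOV, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* **128** 3221–3252.

[7] CARTER, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30** 708–730.

[8] GEYER, C. J. (1992). Practical Markov chain Monte Carlo. *Statist. Sci.* **7** 473–483.

[9] GREENWOOD, P. E. and WEFELMEYER, W. (1995). Efficiency of empirical estimators for Markov chains. *Ann. Statist.* **23** 132–143.

[10] HANSEN, O. H. and TORGERSEN, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* **2** 367–373.

[11] JIAO, S., WU, Y. and XU, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

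[12] LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process.* Cambridge Univ. Press.

[13] LOVÁSZ, L. and WINKLER, P. (1995). Exact mixing in an unknown Markov chain. *Electron. J. Combin.* **2** R15.

[14] MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[15] MOKKADEM, A. (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.* **29** 309–315.

[16] NEUMANN, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* **26** 2014–2048.

[17] RIABIZ, M., CHEN, W. Y., COCKAYNE, J., SWIETACH, P., NIEDERER, S. A., MACKEY, L. and OATES, C. J. (2022). Optimal thinning of MCMC output. *J. R. Stat. Soc. Ser. B* **84** 1059–1081.

[18] YU, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22** 94–116.

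[19] ZACHAROVAS, V. and HWANG, H.-K. (2010). A Charlier–Parseval approach to Poisson approximation and its applications. *Lith. Math. J.* **50** 88–119.
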